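# A Short Convergence Proof for a Projected Filter Trust Region Method for Semismooth Least Squares Problems

Claude

*Autonomous unpublished manuscript*

**Abstract:** We give a short, self-contained proof of the convergence theorem for the projected filter trust region method of Kanzow and Petra. The method solves box constrained semismooth equations whose least squares merit function is continuously differentiable, with gradient given by the usual chain rule. If the regularization parameters are bounded, every accumulation point is a KKT point. If an accumulation point is a solution at which all generalized Jacobians have full rank, the whole sequence converges, and it does so Q-superlinearly when these parameters tend to zero. The results on the scaled gradient and on quadratic convergence are recovered under the original additional assumptions or weaker ones. The main observation is that the merit function plus a multiple of the area not dominated by the filter decreases at every accepted step by a fixed fraction of the Cauchy decrease.

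**Keywords:** Nonlinear least squares, semismooth functions, trust region methods, filter method, potential function, global convergence, quadratic convergence.

## 1 Introduction

Let $\mathcal B=[l,u]\subseteq\mathbb R^n$ be a box with $-\infty\le l_i<u_i\le+\infty$, and let $\Phi$ be a semismooth mapping from an open set containing $\mathcal B$ into $\mathbb R^m$, $m\ge n$. We are concerned with the system

$$\Phi(x)=0,\quad x\in\mathcal B, \tag{1}$$

and the associated problem

$$\min\ \Psi(x):=\tfrac12\|\Phi(x)\|^2\quad\text{s.t.}\quad x\in\mathcal B. \tag{2}$$

Motivated by mixed complementarity problems, Kanzow and Petra [11] combined projected Levenberg-Marquardt steps, a scaled trust region and the multidimensional filter of [8] into one method for (1). Their main result is that this method converges globally and locally fast. It consists of the following statements, each of which we prove for the method with and without the filter. Assumptions (A)–(D) are recalled where they are first needed.

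| Conclusion | Assumptions in [11] | In [11] | Here |
|---|---|---|---|
| The residual tends to zero | (A), infinitely many full steps | Theorems 4.1, 6.3 | Theorem 3.2 |
| Accumulation points are KKT points | (A), (B) | Theorem 4.5 | Theorem 4.2 (a) |
| The scaled gradient norm has lower limit zero | (A)–(C) | Theorem 4.6 | Theorem 4.2 (b) |
| The scaled gradient tends to zero | (A)–(D) | Theorem 4.8 | Theorem 4.2 (c) |
| The iterates converge, with fast rates for suitable parameters | (A), (B), accumulation at a solution with full rank; strong semismoothness for the quadratic rate | Theorem 5.3 | Theorem 5.2 |

The proof in [11] distinguishes whether the filter test, and then a descent test, succeeds finitely or infinitely often. It uses eight lemmas, four of them stated without proof, as well as a result of Moré and Sorensen [16] on isolated accumulation points. Our proof needs four lemmas, all proved below. Three changes account for the saving.

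First, a single decreasing potential measures the progress of all three kinds of steps, although $\Psi$ itself may increase. Second, all parts of Theorem 4.2 follow from one lemma, which says that certain sets of nonstationary points are visited only finitely often. This removes the continuity and uniform continuity lemmas for the scaled gradient. It also removes the classical passage from a lower limit to a limit by two interlaced subsequences [4], which is still used in recent general frameworks such as [17]. Third, one inequality keeps every kind of step near a regular solution, so the result from [16] is not needed.

Several ingredients are known. Area arguments go back to the early work on filters, cf. [6], and Gould and Toint [9] use the dominated area as an acceptance criterion. The gain in dominated volume also measures progress in multiobjective optimization [13, 14]. Lemma 2.2 is the standard Cauchy estimate, cf. [3, 4]. Bounding the radius by looking back at the last rejected step is the usual technique for methods with a minimum radius, see [7, 10, 12], and it underlies [11, Lemma 4.3]. Manns [15] analyses trust region methods without continuity of the criticality measure. Our local argument is in the spirit of the capture theorem in [1], and identity (12) is taken from [11]. What we add is the potential of Lemma 3.1, which we do not know from earlier work, and the resulting organization of the proof.

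Section 2 describes the method, and Section 3 introduces the potential. Global and local convergence are treated in Sections 4 and 5. Section 6 contains some closing comments.

We write $\|\cdot\|$ for the Euclidean norm and its matrix norm, $\|\cdot\|_\infty$ for the maximum norm, and $P_{\mathcal B}$ for the (nonexpansive) projection onto $\mathcal B$. Inequalities between vectors are componentwise. We use only the following facts from nonsmooth analysis. The mapping $\Phi$ is locally Lipschitz, and its generalized Jacobian $\partial\Phi$ is nonempty valued, locally bounded and has a closed graph [2, Proposition 2.6.2]. Moreover, for every $x^*$,

$$\sup_{H\in\partial\Phi(x)}\|\Phi(x)-\Phi(x^*)-H(x-x^*)\|=o(\|x-x^*\|)\quad\text{as }x\to x^*, \tag{3}$$

and the right-hand side is $O(\|x-x^*\|^2)$ if $\Phi$ is strongly semismooth [5, Section 7.4].

## 2 The Projected Filter Trust Region Method

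The following assumption from [11] is in force throughout.

**(A)** $\Psi$ is continuously differentiable, and $\nabla\Psi(x)=H^T\Phi(x)$ for all $H\in\partial\Phi(x)$.

For $x\in\mathcal B$, let $D(x)$ be Ulbrich's diagonal scaling matrix [18], with entries

$$d_i(x):=\begin{cases}\min\{1,x_i-l_i\}&\text{if }[\nabla\Psi(x)]_i>0,\\ \min\{1,u_i-x_i\}&\text{if }[\nabla\Psi(x)]_i<0,\\ \min\{1,x_i-l_i,u_i-x_i\}&\text{if }[\nabla\Psi(x)]_i=0.\end{cases} \tag{4}$$

The KKT conditions of (2) at $x\in\mathcal B$ say precisely that $D(x)\nabla\Psi(x)=0$.

Given an iterate $x^k\in\mathcal B$, a matrix $H_k\in\partial\Phi(x^k)$ and a number $\nu_k>0$, put

$$g^k:=\nabla\Psi(x^k),\qquad D_k:=D(x^k),\qquad \hat g^k:=D_kg^k,\qquad Q_k:=H_k^TH_k+\nu_kI.$$

By (A), the model $q_k(p):=p^Tg^k+\frac12p^TQ_kp$ satisfies

$$\Psi(x^k)+q_k(p)=\tfrac12\|\Phi(x^k)+H_kp\|^2+\tfrac12\nu_k\|p\|^2. \tag{5}$$

Its unconstrained minimizer and the corresponding projected point are

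$$p^k_{LM}:=-Q_k^{-1}H_k^T\Phi(x^k),\qquad y^k:=P_{\mathcal B}(x^k+p^k_{LM}).$$

For a radius $\Delta_k>0$, the set of admissible steps and the *Cauchy decrease* are

$$X_k:=\{p: x^k+p\in\mathcal B,\ \|p\|_\infty\le\Delta_k\},$$

$$c_k:=\max\{-q_k(p): p=-tD_k^2g^k\in X_k,\ t\ge0\}.$$

We use $c_k$ in every iteration, whether or not the method computes it.

To define the filter, split $\Phi$ into two blocks $\Phi_A,\Phi_B$ and set $\theta(x):=(\|\Phi_A(x)\|,\|\Phi_B(x)\|)^T$, so that $\|\theta(x)\|=\|\Phi(x)\|$. A filter is a finite set $\mathcal F\subseteq\mathbb R^2$. A point $y$ is *acceptable* for $\mathcal F$ if, for each $f\in\mathcal F$,

$$\theta_j(y)+\gamma\|\theta(y)\|\le f_j\quad\text{for some }j\in\{1,2\}. \tag{6}$$

The constant $\gamma>0$ is fixed for the whole run, as it is in the proof of [11, Theorem 6.3].

**Algorithm 2.1** ([11, Algorithm 6.1])

(S.0) Fix $x^0\in\mathcal B$ and parameters $\Delta_0,\Delta_{\min},M,\gamma>0$, $0<\rho_1<\rho_2<1$, $0<\sigma_1<1<\sigma_2$, $\eta\in(0,1)$, $\alpha\in(0,1]$, $\mathrm{tol}\ge0$. Let $\mathcal F_0:=\{\theta(x^0)\}$ and $k:=0$.

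(S.1) Stop if $\|\hat g^k\|\le\mathrm{tol}$.

(S.2) Select $H_k\in\partial\Phi(x^k)$ and $\nu_k>0$, and compute $y^k$.

(S.3) If $y^k$ is acceptable for $\mathcal F_k$ and $\|\Phi(y^k)\|\le M$, let $x^{k+1}:=y^k$, form $\mathcal F_{k+1}$ by deleting all $f\ge\theta(y^k)$ from $\mathcal F_k$ and adding $\theta(y^k)$, and go to (S.6). Otherwise let $\mathcal F_{k+1}:=\mathcal F_k$.

(S.4) If $\|\Phi(y^k)\|\le\eta\|\Phi(x^k)\|$, let $x^{k+1}:=y^k$ and go to (S.6).

(S.5) Find $p^k\in X_k$ with $-q_k(p^k)\ge\alpha c_k$, and compute
$$r_k:=\frac{\Psi(x^k)-\Psi(x^k+p^k)}{-q_k(p^k)}.$$
If $r_k\ge\rho_1$, the iteration is *successful* and $x^{k+1}:=x^k+p^k$. Otherwise it is *rejected* and $x^{k+1}:=x^k$.

(S.6) Let
$$\Delta_{k+1}:=\begin{cases}\sigma_1\Delta_k&\text{if the iteration is rejected},\\ \max\{\Delta_{\min},\Delta_k\}&\text{if it is successful and }r_k<\rho_2,\\ \max\{\Delta_{\min},\sigma_2\Delta_k\}&\text{in all other cases}.\end{cases}$$
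Increase $k$ by one and return to (S.1).

Omitting (S.3) gives the method without filter, [11, Algorithm 3.1]. All our statements cover both versions. An iteration is called *full* if it takes $y^k$ in (S.3) or (S.4), and *accepted* if it is full or successful.

As in [11], we consider a run that does not terminate. Hence $\hat g^k\ne0$ and $\Phi(x^k)\ne0$ for all $k$. The next estimate shows in particular that $c_k>0$, so that $r_k$ is well defined.

**Lemma 2.2** *If $0<\varepsilon\le\|\hat g^k\|$ and $\beta\ge\max\{\varepsilon,\|Q_k\|\}$, then*
$$c_k\ge\frac{\varepsilon^2}{2\beta}\min\{1,\Delta_k\}.$$

**Proof.** Let $\tau:=(\varepsilon/\beta)\min\{1,\Delta_k\}$ and $p:=-\tau D_k\hat g^k/\|\hat g^k\|$. Then $p_ig_i^k\le0$ and $|p_i|\le\tau d_i(x^k)$ for all $i$. Since $\tau\le\min\{1,\Delta_k\}$, definition (4) gives $p\in X_k$. Using $p^Tg^k=-\tau\|\hat g^k\|$, $\|p\|\le\tau$ and $\beta\tau\le\varepsilon$, we get
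$$c_k\ge-q_k(p)\ge\tau\varepsilon-\tfrac12\beta\tau^2\ge\tfrac12\tau\varepsilon.\qquad\square$$

## 3 A Potential Function

A filter step may increase $\Psi$, but it also uses up part of the region not yet dominated by the filter. Both effects are quadratic in the new residual, so they can be balanced. Define

$$W_k:=\big\{z\in[0,(1+\gamma)M]^2:\ \text{no }f\in\mathcal F_k\text{ satisfies }f\le z\big\},$$

$$a_k:=\frac{\operatorname{area}(W_k)}{2\gamma^2},\qquad V_k:=\Psi(x^k)+a_k.$$

For the method without filter, put $a_k:=0$.

**Lemma 3.1** *The nonnegative sequences $\{a_k\}$ and $\{V_k\}$ are nonincreasing. With $\mu:=\min\{1-\eta^2,\alpha\rho_1\}$, we have*

$$V_k-V_{k+1}\ge(1-\eta^2)\Psi(x^k)\quad\text{if iteration $k$ is full}, \tag{7}$$

$$V_k-V_{k+1}\ge\mu c_k\quad\text{if iteration $k$ is accepted}. \tag{8}$$

**Proof.** Suppose that $y^k$ is taken in (S.3). Only entries $f\ge\theta(y^k)$ are deleted, so
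$$W_{k+1}=W_k\setminus\{z:z\ge\theta(y^k)\}.$$
Consider the square $Z:=\theta(y^k)+[0,s)^2$ with side $s:=\gamma\|\Phi(y^k)\|$. It lies in $[0,(1+\gamma)M]^2$. By (6), every $f\in\mathcal F_k$ has an index $j$ such that $z_j<f_j$ for all $z\in Z$. Hence $Z\subseteq W_k\setminus W_{k+1}$, and
$$a_k-a_{k+1}\ge\frac{s^2}{2\gamma^2}=\Psi(x^{k+1}).$$
This means that $V_k-V_{k+1}\ge\Psi(x^k)$.

In all other iterations $a_{k+1}=a_k$, so $V_k-V_{k+1}=\Psi(x^k)-\Psi(x^{k+1})$. This difference is at least $(1-\eta^2)\Psi(x^k)$ if $y^k$ is taken in (S.4), at least $\alpha\rho_1c_k$ in a successful iteration, and zero in a rejected one. Finally, (5) shows that $c_k\le\Psi(x^k)$, so (7) implies (8) for full iterations. $\square$

**Theorem 3.2** *Under Assumption (A), the sequence $\{\Psi(x^k)\}$ converges. If infinitely many iterations are full, then $\Phi(x^k)\to0$.*

**Proof.** Both $\{V_k\}$ and $\{a_k\}$ converge, hence so does their difference $\{\Psi(x^k)\}$. By (7), it tends to zero along any infinite sequence of full iterations. $\square$

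## 4 Global Convergence

In this section we add the following assumption.

**(B)** The sequence $\{\nu_k\}$ is bounded.

The three global statements will come from three choices of the set $S$ in the next lemma.

**Lemma 4.1** *Let (A) and (B) hold, and let $S\subseteq\mathcal B$ be such that*

*(i) $\|D(x)\nabla\Psi(x)\|$ is bounded away from zero on $S$;*

*(ii) the matrices $H_k$ with $x^k\in S$ form a bounded set;*

*(iii) $S$ is bounded, or $\nabla\Psi$ is uniformly continuous on $\mathcal B$.*

*Then the index set $K:=\{k:x^k\in S\}$ is finite.*

**Proof.** By (i), (ii), (B) and Lemma 2.2, there is a constant $b>0$ with

$$c_k\ge b\min\{1,\Delta_k\}\quad\text{for all }k\in K. \tag{9}$$

By (iii), $\nabla\Psi$ is uniformly continuous on the set of points of $\mathcal B$ whose maximum norm distance from $S$ is at most one (this set is compact if $S$ is bounded). The mean value theorem therefore gives a $\delta\in(0,1]$ such that
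$$\Psi(x+p)-\Psi(x)\le p^T\nabla\Psi(x)+(1-\rho_1)\alpha b\|p\|_\infty$$
whenever $x\in S$, $x+p\in\mathcal B$ and $\|p\|_\infty\le\delta$.

Suppose that an iteration $k\in K$ reaches (S.5) with $\Delta_k\le\delta$. We have $(p^k)^Tg^k\le q_k(p^k)$, and (9) gives $\alpha b\|p^k\|_\infty\le\alpha c_k\le-q_k(p^k)$. Hence
$$\Psi(x^k+p^k)-\Psi(x^k)\le\rho_1q_k(p^k),$$
and the iteration is successful. Thus every rejected iteration $k\in K$ has $\Delta_k>\delta$. It follows that

$$\Delta_k\ge\bar\delta:=\min\{\Delta_0,\Delta_{\min},\sigma_1\delta\}\quad\text{for all }k\in K. \tag{10}$$

Indeed, let $k\in K$, $k\ge1$. If iteration $k-1$ was accepted, then $\Delta_k\ge\Delta_{\min}$. If it was rejected, then $x^{k-1}=x^k\in S$, and so $\Delta_k=\sigma_1\Delta_{k-1}>\sigma_1\delta$.

By (8)–(10), each accepted iteration in $K$ lowers the potential by at least $\mu b\bar\delta$, so there are only finitely many of them. If some $k\in K$ came after all of these, it would be rejected, giving $k+1\in K$, and so on forever. Then $\Delta_k\to0$ along $K$, contrary to (10). $\square$

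The two remaining assumptions of [11] are as follows.

**(C)** The sequence $\{H_k\}$ is bounded.

**(D)** $\nabla\Psi$ is uniformly continuous and bounded on $\mathcal B$.

We only need the first half of (D).

**Theorem 4.2** *Let (A) and (B) hold, and let $\{x^k\}$ be an infinite sequence generated by Algorithm 2.1.*

*(a) Every accumulation point of $\{x^k\}$ is a KKT point of (2).*

*(b) If (C) holds, then $\liminf_{k\to\infty}\|\hat g^k\|=0$.*

*(c) If (C) holds and $\nabla\Psi$ is uniformly continuous on $\mathcal B$, then $\lim_{k\to\infty}\|\hat g^k\|=0$.*

**Proof.** (a) If $x^*\in\mathcal B$ is not a KKT point, then $d_i(x^*)[\nabla\Psi(x^*)]_i\ne0$ for some $i$. Near $x^*$ the sign of $[\nabla\Psi]_i$ is constant, so $d_i$ is given by a single continuous branch of (4). The intersection $S$ of $\mathcal B$ with a small ball around $x^*$ therefore satisfies (i). It also satisfies (iii) and, since $\partial\Phi$ is locally bounded, (ii). By Lemma 4.1, $x^*$ is not an accumulation point.

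(b) Suppose the assertion fails. As no $\hat g^k$ vanishes, the set $S$ of all iterates satisfies (i) and (ii), and so (9) holds for all $k$. Since $\|\hat g^k\|\le\|H_k\|\,\|\Phi(x^k)\|$, Theorem 3.2 allows only finitely many full iterations. By (8) and (9), the numbers $\min\{1,\Delta_k\}$ are summable over the successful iterations. Hence so are the radii $\Delta_k$, which bound the step lengths $\|p^k\|_\infty$. Thus $S$ is bounded. Lemma 4.1 now says that $K$ is finite, although it contains every index.

(c) For each $\varepsilon>0$, apply Lemma 4.1 to $S:=\{x\in\mathcal B:\|D(x)\nabla\Psi(x)\|\ge\varepsilon\}$. $\square$

## 5 Local Convergence

We call a solution $x^*$ of (1) *regular* if every element of $\partial\Phi(x^*)$ has rank $n$. Near such a point, the error after any step is controlled by the residual and its linearization.

**Lemma 5.1** *Let $x^*$ be a regular solution. There are $\kappa>0$ and an open ball $U$ centred at $x^*$ such that, for all $x\in U$, $H\in\partial\Phi(x)$ and $p\in\mathbb R^n$, we have $\|Hp\|\ge\kappa\|p\|$ and*

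$$\kappa\|x+p-x^*\|\le\|\Phi(x)\|+\|\Phi(x)+Hp\|. \tag{11}$$

**Proof.** If the first inequality failed for all $\kappa$ and $U$, there would be points $z^j\to x^*$, matrices $G_j\in\partial\Phi(z^j)$ and unit vectors $v^j$ with $G_jv^j\to0$. An accumulation point of $\{(G_j,v^j)\}$ would give an element of $\partial\Phi(x^*)$ with a nontrivial kernel, contradicting regularity.

Write $e:=x-x^*$ and $R:=\Phi(x)-He$. By (3), we can shrink $U$ so that $2\|R\|\le\kappa\|e\|\le\|He\|$. Then $\|\Phi(x)\|\ge\|He\|-\|R\|\ge\|R\|$, and
$$\kappa\|e+p\|\le\|He+Hp\|=\|\Phi(x)+Hp-R\|\le\|\Phi(x)+Hp\|+\|\Phi(x)\|.\qquad\square$$

**Theorem 5.2** *Let (A) hold, and let $\{x^k\}$ be an infinite sequence generated by Algorithm 2.1 that has a regular solution $x^*$ as an accumulation point.*

*(a) The whole sequence converges to $x^*$.*

*(b) If $\nu_k\to0$, then all sufficiently late iterations are full, so that $x^{k+1}=y^k$.*

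*(c) If $\nu_k\to0$, the convergence is Q-superlinear.*

*(d) If $\nu_k=O(\|\Phi(x^k)\|)$ and $\Phi$ is strongly semismooth, the convergence is Q-quadratic.*

**Proof.** (a) By Theorem 3.2, $\{\Psi(x^k)\}$ converges, and its limit must be $\Psi(x^*)=0$. Every iteration has the form $x^{k+1}=P_{\mathcal B}(x^k+p)$ with $q_k(p)\le0$, where $p$ is $p^k_{LM}$, $p^k$ or $0$. By (5), such a step satisfies $\|\Phi(x^k)+H_kp\|\le\|\Phi(x^k)\|$. Since $P_{\mathcal B}$ is nonexpansive and fixes $x^*$, (11) gives
$$\|x^{k+1}-x^*\|\le\frac2\kappa\|\Phi(x^k)\|\quad\text{whenever }x^k\in U.$$
From some index on, the right-hand side is smaller than the radius of $U$. The sequence visits $U$ after this index. It then stays in $U$ and, by the same inequality, converges to $x^*$.

(b), (c) Put $e^k:=x^k-x^*$ and $R^k:=\Phi(x^k)-H_ke^k$. The definition of $p^k_{LM}$ yields

$$Q_k(e^k+p^k_{LM})=\nu_ke^k-H_k^TR^k. \tag{12}$$

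For $x^k\in U$ we have $\|Q_k^{-1}\|\le\kappa^{-2}$, and therefore

$$\|y^k-x^*\|\le\|e^k+p^k_{LM}\|\le\kappa^{-2}\big(\nu_k\|e^k\|+\|H_k\|\,\|R^k\|\big). \tag{13}$$

By (a), $\{H_k\}$ is bounded. Hence (3) and $\nu_k\to0$ give $\|y^k-x^*\|=o(\|e^k\|)$. Local Lipschitz continuity of $\Phi$ and (11) with $p=0$ now imply
$$\|\Phi(y^k)\|=o(\|e^k\|)=o(\|\Phi(x^k)\|).$$
For large $k$, the point $y^k$ is thus taken in (S.4) unless it has already been taken in (S.3). This proves (b) and (c).

(d) Here $\nu_k=O(\|e^k\|)$, so (b) applies. Since also $\|R^k\|=O(\|e^k\|^2)$, (13) gives $\|e^{k+1}\|=O(\|e^k\|^2)$. $\square$

**Remark 5.3** Estimate (13) does not use (A), and it also yields [11, Theorem 2.3] on the purely local iteration $x^{k+1}:=y^k$. Choose $\nu_k\le\kappa^2/4$, and start in a ball around $x^*$, contained in $U$, on which $\|H\|\,\|R\|\le\kappa^2\|e\|/4$. Each step then at least halves the error, and the rates in (c) and (d) follow from (13) under the same conditions on $\nu_k$ and $\Phi$.

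## 6 Final Remarks

We have proved the global and local convergence results of [11] for the unchanged algorithms. Two hypotheses were not needed: the boundedness part of (D) in Theorem 4.2 (c), and (B) in Theorem 5.2. The application to mixed complementarity problems in [11, Section 7] consists in verifying the assumptions for a particular $\Phi$, so it carries over as it stands.

The potential also gives quantitative information. Summing (7) shows that
$$\sum_{k\text{ full}}\|\Phi(x^k)\|^2\le\frac{2V_0}{1-\eta^2}.$$
Under (A) alone, at most $2V_0/((1-\eta^2)\varepsilon^2)$ full steps can therefore start from points with residual norm at least $\varepsilon$.
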